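# Undecidability of heterogeneity-induced synchronization in networked systems with constant Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences between coupled oscillators can make a network synchronize at coupling strengths for which identical oscillators do not. We prove that no algorithm determines from the node dynamics whether this happens on some network, already for undirected networks with constant rational Jacobians. For mismatches in a local parameter, we study the set of smallest eigencouplings at which some network synchronizes. With one fixed (large) node dimension and one fixed master stability function, the sets that occur are exactly the effectively open sets containing the stable range of identical oscillators. In particular, the optimal threshold can be an uncomputable number. We also treat the transverse stability of oscillators that differ only in frequency, with the node dimension part of the input. No algorithm distinguishes oscillators for which mismatches of 1% lower the threshold of some network by 99% from oscillators for which they never lower it by more than 1%.

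## I. Introduction

For identical oscillators, the master stability function (MSF) [1] settles the stability of synchronization on all networks at once, through a calculation in the dimension of a single node. Real oscillators are not identical, and their differences can stabilize a synchronous state that would otherwise be unstable [2,3]. One would like an equally general way of telling which oscillators benefit from heterogeneity, a question raised explicitly in [3].

Several partial answers are available. (i) References [4,5] extend the MSF to small mismatches. (ii) Sugitani, Zhang and Motter [3] show that time-scale mismatches synchronize Chua circuits, and attribute this to the mixing of modes. (iii) Nazerian, Panahi and Sorrentino [6] formulate the problem for large mismatches and constant Jacobians. Their Curvature Contribution Function expresses the second-order effect of heterogeneity through pairs of Laplacian eigenvalues. When it has constant sign, it determines the sign of that effect for every topology. (iv) Montanari, Zanin and Motter [7] identify nonconvexity of the stability landscape as a necessary condition for a benefit, and a saddle at the homogeneous optimum as a sufficient one.

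Here we show that these criteria cannot be completed to an effective necessary and sufficient test. We work in the two continuous-time models of [6]. For a local parameter, Theorem 1 characterizes all the ways in which heterogeneity can enlarge a semi-infinite stable range. For frequency mismatches, Theorem 2 shows that undecidability persists with explicit stability margins. The oscillators are constructed for this purpose and are coupled through many variables.

Stabilizing a linear system of given size is known to be computationally hard [8,9], but it is decidable. Stability is undecidable for saturated and for switched systems [10,11], whereas our systems are linear and time invariant. The closest analogue is the spectral gap problem [12], which also involves systems of unbounded size. A different positivity problem for noncommutative polynomials is proved undecidable in [13].

We borrow the affine simulation of machines from [14] and use standard state-space realizations. Theorem 1 needs only classical computability theory [15]. Theorem 2 uses the strengthening of MIP\*=RE [16] by Bowen, Chapman and Vidick [17].

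## II. Results

### A. Mismatches in a Parameter of the Local Dynamics

We start from $N\ge2$ coupled systems,

$$\dot x_i=(F+\epsilon\delta_iB)x_i-\sigma\sum_jL_{ij}Hx_j,\qquad x_i\in\mathbb R^m. \tag{1}$$

Here $\sigma>0$, and the mismatches $\epsilon\delta_i$ sum to zero. The matrix $L$ is the Laplacian of a connected undirected network with nonnegative weights, and $\gamma_1$ is its smallest nonzero eigenvalue. Let the columns of $\tilde V$ be an orthonormal basis of $\mathbf 1^\perp$, let $\Delta=\operatorname{diag}(\delta_i)$, and put

$$Z=\sigma\tilde V^\top L\tilde V,\qquad D=\epsilon\tilde V^\top\Delta\tilde V.$$

As in [6], synchronization is *stable* if all eigenvalues of the transverse matrix

$$M(Z,D)=I\otimes F-Z\otimes H+D\otimes B \tag{2}$$

have negative real part. We also evaluate $M$ on arbitrary *pairs* $(Z,D)$ of real symmetric matrices of equal size. The unprojected pair $(\sigma L,\epsilon\Delta)$ gives the matrix of Eq. (1) itself.

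The MSF $\Psi(\zeta)$ is the largest real part of an eigenvalue of $F-\zeta H$. We consider oscillators with a single transition, normalized so that $\Psi(\zeta)<0$ exactly for $\zeta>1$. The heterogeneous counterpart of this range is the *synchronizable set*

$$\mathcal S=\{\sigma\gamma_1:\ \text{the network, }\sigma\text{ and the mismatches make (2) stable}\}.$$

Heterogeneity enhances synchronization on some network precisely when $\mathcal S\ne(1,\infty)$. A set is *effectively open* if it is a union of open intervals with rational endpoints that can be listed by a program.

**Theorem 1.** *For rational $F,H,B$, the set $\mathcal S$ is effectively open. Conversely, there are an integer $m$ and an algorithm that turns a program for any effectively open $U$, with $(1,\infty)\subseteq U\subseteq(0,\infty)$, into rational $m\times m$ matrices $F,H,B$ such that:*

*(a) Identical oscillators have the MSF $\max(1-\zeta,-1)$, whatever their common parameter value.*

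*(b) $\mathcal S=U$.*

*(c) $U$ is also the set of values $\sigma\gamma_1$ for which some network (1) satisfies $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial conditions.*

*In (b) and (c), every point of $U$ is attained by an unweighted graph with $|\epsilon\delta_i|\le1/2$.*

By (a), the enhancement is not due to a better common value of the parameter. By (c), it is not an artifact of the projection in Eq. (2).

**Corollary 1.** *For rational $m\times m$ triples satisfying (a), it is undecidable whether heterogeneity enhances synchronization on some network. When it does, no computable function of the triple bounds the number of nodes needed. For some such triple, $\inf\mathcal S$ is uncomputable.*

*Proof.* Given a Turing machine, let $U=(0,\infty)$ if it halts and $U=(1,\infty)$ otherwise. A program for $U$ can be written down from the machine, which proves the first claim.

For fixed $N$, the question is a first-order statement about real numbers, so it is decidable [18]. A computable bound on $N$ would therefore decide halting.

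Finally, take $U=(1-\sum_{j\in\mathcal K}4^{-j},\infty)$, where $\mathcal K$ is a recursively enumerable, undecidable set of positive integers. ∎

We prove Theorem 1 in the next two subsections. The network will store the history of a computation, and the oscillators will test that history.

### B. Networks That Store Matrices

All polynomials have rational coefficients and noncommuting variables. Transposition reverses the order of products. Norms are Euclidean or operator norms, and $\succ0$ means positive definite.

Fix $g\ge1$ and a rational $\theta\in(0,1/2]$, and let $r=2g+2$. Choose distinct rationals $d_0,\dots,d_{r-1}\in[-\theta,\theta]$ with zero sum, such that the ratios $(1+d_a)/(1+d_b)$, $a\ne b$, are all different. A generic choice works, so one can be found by enumeration.

Given real $n\times n$ matrices $C_1,\dots,C_g$, we define a *core network* on the nodes $(a,t)$, with $0\le a<r$ and $1\le t\le n$. Every node of layer $a$ has mismatch $d_a$. The links are as follows:

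- Any two nodes of one layer are joined with weight $2/n$.
- For $a\ge1$, node $(0,t)$ is joined to $(a,t)$ with weight 2.
- Node $(1,t)$ is joined to $(2j,t')$ and to $(2j+1,t')$, with weights equal to the positive and the negative part of $(C_j)_{tt'}$, respectively.

Let $L_c$ be the Laplacian, $D_c$ the diagonal matrix of mismatches, and $f$ the constant unit vector. The first two kinds of link form a Cartesian product of two graphs with spectral gap 2. Hence, for $0<\gamma\le1$, the matrix $Z_c=\gamma I+L_c$ satisfies

$$Z_cf=\gamma f,\qquad Z_c\succeq2(I-ff^\top). \tag{3}$$

Define the isometry $\iota:\mathbb R^n\to\mathbb R^{rn}$ by $\iota u=r^{-1/2}\mathbf 1\otimes u$. Its range contains $f$.

**Lemma 1.** *From $g$ and $\theta$ one can compute "readouts" $\mathcal X_1,\dots,\mathcal X_g$ that vanish on scalar pairs and satisfy*

$$\mathcal X_j(Z_c,D_c)=\iota C_j\iota^\top$$

*for every core and every $\gamma$. They can be chosen as polynomials in $Z,D$. They can also be chosen as polynomials in the matrices $T^lZT^{-l}$, $l\in\mathbb Z$, where $T=(I+D)^{-1}$.*

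*Proof.* Let $\ell_a$ be the Lagrange polynomials for the points $d_a$. For $a\ne b$, in the first case put

$$K_{ab}=-\ell_a(D)\,\frac{DZ-ZD}{d_a-d_b}\,\ell_b(D).$$

In the second case, let $\tau_a=1/(1+d_a)$. Choose a polynomial $\sum_lc_lz^l$ equal to 1 at $\tau_a/\tau_b$ and to 0 at all other ratios $\tau_{a'}/\tau_{b'}$, including 1. Put $K_{ab}=-\sum_lc_lT^lZT^{-l}$.

In both cases $K_{ab}$ vanishes on scalars. On the core it equals $e_ae_b^\top\otimes A_{ab}$, where $A_{ab}$ contains the weights between layers $a$ and $b$. There,

$$W=\tfrac14K_{01}K_{10}+\tfrac12\sum_{a\ge1}K_{a0}$$

equals $\mathbf 1e_0^\top\otimes I$. We can therefore take

$$\mathcal X_j=\frac1{4r}WK_{01}\big(K_{1,2j}K_{2j,0}-K_{1,2j+1}K_{2j+1,0}\big)W^\top.\quad∎ \tag{4}$$

The next lemma places the core in the transverse space of an unweighted graph.

**Lemma 2.** *Fix a core and $0<\gamma\le1$. Let $z_*=3+\|L_c\|$ and $\mathcal D=\{0,d_0,\dots,d_{r-1}\}$. There are connected unweighted graphs, with zero-sum mismatches in $\mathcal D$ and $\sigma\gamma_1=\gamma$, whose pairs $(Z,D)$ are arbitrarily close, in suitable orthonormal bases, to direct sums*

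$$(Z_c,D_c)\oplus\bigoplus_j(z_j,d'_j),\qquad z_j\in[2,z_*],\quad d'_j\in\mathcal D. \tag{5}$$

*The same holds for their unprojected pairs, with one additional summand $(0,0)$.*

*Proof.* Add $n'$ nodes with zero mismatch, joined to each other with weight $2/n'$. Then add the weight $\gamma/(rn+n')$ between every two nodes. Let $e$ be the constant unit vector and $e'$ the normalized indicator of the new nodes. The resulting Laplacian is

$$L'=\gamma(I-ee^\top)+\big[L_c\oplus2(I-e'e'^\top)\big].$$

Its spectral gap is $\gamma$, because the bracket has a two-dimensional kernel.

Zero-sum vectors on the new nodes give scalar pairs $(\gamma+2,0)$. Their orthogonal complement is $\mathbb R^{rn}\oplus\mathbb Re'$, and $e\to e'$ in this space as $n'\to\infty$. On this space the unprojected pair therefore tends to $(Z_c,D_c)\oplus(0,0)$, and its compression to $e^\perp$ tends to $(Z_c,D_c)$. Fix a large $n'$. All weighted degrees $L'_{ii}$ then lie in $[2,z_*]$.

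To remove the weights, let $a_*$ be the largest one and replace each node by $k$ copies with the same mismatch. Join copies of distinct nodes $i,j$ independently with probability $-L'_{ij}/a_*$. With $\Pi$ the averaging projection on $\mathbb R^k$,

$$(a_*/k)\,\mathbb EL=L'\otimes\Pi+\operatorname{diag}(L'_{ii})\otimes(I-\Pi).$$

The second term contributes only scalar pairs of the permitted form.

The matrix $L-\mathbb EL$ is a sum of independent centered terms of norm at most 2, with total matrix variance $O(k)$. The matrix Bernstein inequality [19] gives a realization with $\|L-\mathbb EL\|=O(\sqrt{k\log k})$. Thus $(a_*/k)\gamma_1\to\gamma$, and we take $k$ large and $\sigma=\gamma/\gamma_1$. ∎

We use Lemma 2 in the following way. Suppose that none of the permitted summands gives $M$ an eigenvalue on a certain vertical line. By compactness, the resolvent of the direct sum is bounded on that line, independently of the number of summands. Also, $M$ is Lipschitz in $(Z,D)$ on bounded sets, independently of the size. Hence *the graph can be chosen to have no eigenvalue on the line, and as many to its right as the direct sum.* This holds uniformly when $Z$ is multiplied by a factor ranging over a compact interval. It also holds for the frequency model (10) below.

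### C. Oscillators That Check a Computation

We first convert positivity into stability. Let $P=P^0+P'$, where $P^0$ is $I$ or $Z-I$, and $P'$ is a symmetric polynomial in $Z,D$ of degree at most $l\ge1$. Padding on the left with identities, write

$$P'=\sum_Ac_AA_l\cdots A_1,\qquad A_j\in\{I,Z,D\}.$$

With $\nu=2l$ and $y_{A,0}=w$, consider

$$\dot y_{A,j}=\nu(A_jy_{A,j-1}-y_{A,j})\quad(1\le j\le l),\qquad \dot w=-P^0w-\sum_Ac_Ay_{A,l}. \tag{6}$$

This system has the form (2) with rational $F,H,B$.

**Lemma 3.** *Let $(Z,D)$ be any pair. If $P\not\succ0$, then (6) has a real eigenvalue $s\ge0$. If $P\succ0$ and $\|P'\|\le2$, then (6) is stable.*

*Proof.* Eliminating the $y_{A,j}$ shows that the characteristic polynomial is a power of $s+\nu$ times the determinant of

$$\mathcal C(s)=sI+P^0+(1+s/\nu)^{-l}P'.$$

For real $s\ge0$ this matrix is symmetric. It equals $P$ at $s=0$ and is positive definite for large $s$. This proves the first claim.

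For $\operatorname{Re}s\ge0$ we have $|(1+s/\nu)^{-l}-1|\le|s|/2$. Under the second hypothesis, every complex unit vector $v$ therefore satisfies

$$|v^*\mathcal C(s)v|\ge|s+v^*Pv|-|s|>0.\quad∎$$

**The machine.** We use a nondeterministic machine with $k$ counters and states $1,\dots,q$. It starts in state 1, and it stops and accepts in state $q>1$. Each instruction $p\in\mathcal I$ leads from a specified state to another. It reads a bit, increments a counter, decrements a positive counter, or verifies that a counter is zero.

By [15], one such machine is universal: every recursively enumerable set of binary words is the set of words read along its accepting runs from counter values $(c_*,0,\dots,0)$, with $c_*$ computable from a program for the set. The machine stores the word in a counter and then runs a universal program.

We choose $c_*$ for the set of words $b_1\dots b_t$ such that $U$ contains the closed interval of radius $3\cdot2^{-t}$ about $\sum_ib_i2^{-i}$. This set is recursively enumerable by compactness.

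Fix $\zeta\in(0,1]$. A configuration with state $j$ and counters $c_1,\dots,c_k$, reached after reading $b_1\dots b_t$, is represented by the point

$$x=(x_0,\dots,x_{k+2})=\Big(x_0,\ 2^t\big(\zeta-\textstyle\sum_ib_i2^{-i}\big),\ j/q,\ 4^{-c_1},\dots,4^{-c_k}\Big).$$

Here $x_0=0$ if $j=q$, and $x_0=1$ otherwise. The initial point is $\xi(\zeta)=(1,\zeta,1/q,4^{-c_*},1,\dots,1)$.

To an instruction $p$ from state $j$ to state $j'$ we associate a map $\phi_p(x)_i=\alpha_{pi}x_i+\beta_{pi}$:

- It resets $x_0$ according to $j'$ and sends $x_2$ to $j'/q+4(qx_2-j)$.
- Reading the bit $b$ sends $x_1$ to $2x_1-b$.
- The three counter operations send the relevant coordinate $y$ to $y/4$, $4y$ and $8y-7$, respectively.

Other coordinates are unchanged. These definitions give three facts.

**(F1)** If $p$ is permitted in a configuration, $\phi_p$ produces the point of the next configuration. Otherwise it produces a coordinate of modulus at least 3.

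**(F2)** If an accepting run ends with $|x_1|<3$, then $\zeta\in U$.

**(F3)** If $\zeta\in U$, some accepting run has all its points in $[0,1]^{k+3}$. It reads a sufficiently long prefix of a binary expansion of $\zeta$.

**The inequalities.** Let $X_0,\dots,X_{k+2}$, $V_p$ ($p\in\mathcal I$), $V$, $Y$ and $h$ be matrix variables. Put $\alpha=\max(8,4q)$, which bounds all $|\alpha_{pi}|$, and let $\lambda=2\alpha+1$ and $\Theta=1+|\mathcal I|\lambda^2$. Define

$$J_{pi}=X_iV_p-V_p(\alpha_{pi}X_i+\beta_{pi}I),\qquad R=h^\top h+\sum_{p,i}J_{pi}^\top J_{pi},$$

$$S=VZ,\qquad J_i=X_iS-S\xi_i(Z),\qquad G=I-ZYZ.$$

We shall require positivity of

$$P_1=\tfrac12\big[(Z-I)G^\top G+G^\top G(Z-I)\big]+S^\top RS-\sum_iJ_i^\top J_i, \tag{7}$$

$$P_2=(I-X_0)^\top(I-X_0)+\sum_pV_p^\top RV_p-\Theta R, \tag{8}$$

$$I-R,\qquad I-\tfrac14X_i^\top X_i,\qquad I-\tfrac14V_p^\top V_p. \tag{9}$$

Stability is an open condition, so it cannot force the defects $J_{pi}$ to vanish. Instead, Eq. (8) forces a tolerance to grow along the computation faster than errors accumulate.

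**Lemma 4.** *Give the variables any real matrix values. Let $Z$ be symmetric, with $Zv=\zeta v$ and $0<\zeta\le1$. If $v^\top P_1v>0$ and the matrices (8) and (9) are positive definite, then $\zeta\in U$.*

*Proof.* Write $\|u\|_R^2=u^\top Ru$. Say that $u$ *tracks* a point $x$ if

$$\|u\|_R>0\quad\text{and}\quad\|(X_i-x_iI)u\|\le\|u\|_R\ \text{ for all }i.$$

By (9), we have $\|R\|<1$, $\|X_i\|<2$ and $\|V_p\|<2$. In particular, a tracked point has $|x_i|<3$ for all $i$.

The first term of (7) contributes $(\zeta-1)\|Gv\|^2\le0$ to $v^\top P_1v$. Hence $\|Sv\|_R^2>\sum_i\|J_iv\|^2$. Since $J_iv=(X_i-\xi_i(\zeta)I)Sv$, the vector $Sv$ tracks the initial point.

Suppose that $u$ tracks the point $x$ of a nonaccepting configuration. Then $x_0=1$, and (8) gives

$$\sum_p\|V_pu\|_R^2>(\Theta-1)\|u\|_R^2.$$

So $\|V_pu\|_R>\lambda\|u\|_R$ for some $p$. Moreover,

$$(X_i-\phi_p(x)_iI)V_pu=J_{pi}u+\alpha_{pi}V_p(X_i-x_iI)u,$$

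which has norm at most $(1+2\alpha)\|u\|_R=\lambda\|u\|_R$. Thus $V_pu$ tracks $\phi_p(x)$. By (F1), the instruction $p$ was permitted.

Each such step multiplies $\|u\|_R$ by more than $\lambda>2$, and multiplies $\|u\|$ by at most 2. Since $\|u\|_R\le\|u\|$, the process must reach an accepting configuration. Now (F2) applies. ∎

**Proof of Theorem 1.** For fixed $N$, the attainable values of $\sigma\gamma_1$ form an open set, because stability survives small changes of $\sigma$. By the Routh–Hurwitz criterion and [18], it is decidable whether this set contains a given rational interval. Listing these intervals for all $N$ shows that $\mathcal S$ is effectively open.

For the converse, let $g$ be the number of variables $X_i,V_p,V,Y,h$. Substitute for them the polynomials in $Z,D$ from Lemma 1, with $\theta=1/2$. The oscillator is the direct sum of the systems (6) for the polynomials (7)–(9), with $P^0=Z-I$ for $P_1$ and $P^0=I$ for the others.

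Every word of $P_1-(Z-I)$ begins and ends with $Z$. For this block we include one chain for each word with $A_1=Z$. For the other blocks we include one chain for every word. Zero coefficients are allowed. The set $U$ enters only through the coefficient $4^{-c_*}$, so the degree bound $l$ and the dimension $m$ do not depend on $U$.

*Identical oscillators.* On a scalar pair $(\zeta,d)$, all readouts vanish, and so does every $P'$. The eigenvalues are $1-\zeta$, from one variable, together with $-1$ and $-\nu$. This proves (a). It also shows that every $\zeta>1$ is attained in (b) and (c) with zero mismatches.

*Points outside $U$ are not attained.* Let $\sigma\gamma_1\le1$. If (2) is stable, Lemmas 3 and 4 give $\sigma\gamma_1\in U$.

Suppose instead that (1) synchronizes, and use the unprojected pair. Every eigenvector with a real eigenvalue $s\ge0$ must be constant across the nodes. In the first block, $\mathcal C(s)$ preserves $\mathbf 1^\perp$, so the proof of Lemma 3 gives $P_1\succ0$ on $\mathbf 1^\perp$.

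If another polynomial were not positive definite, its block would have such an eigenvector, with $w\ne0$. A chain with $A_1=D$ shows that both $w$ and $Dw$ are then constant. Since $D$ is diagonal with zero trace, this forces $D=0$. But then that polynomial equals $I$, a contradiction. Lemma 4 again gives $\sigma\gamma_1\in U$.

*Points of $U$ are attained.* Let $\zeta\in U\cap(0,1]$. Take the run $x^1,\dots,x^n$ from (F3), and let $p_t$ be the instruction applied to $x^t$. Set $\gamma=\zeta$ and $u_t=\iota e_t$. Lemma 1 provides a core whose readouts are

$$X_i=\sum_tx_i^tu_tu_t^\top,\qquad V_p=\sum_{t<n,\ p_t=p}u_{t+1}u_t^\top,\qquad h=\sum_th_tu_tu_t^\top,$$

$$V=u_1f^\top/\zeta,\qquad Y=ff^\top/\zeta^2,$$

where $h_t=\Theta^{t-n-1}$. By (3), $S=u_1f^\top$ and $G=I-ff^\top$. All $J_{pi}$ and $J_i$ vanish, so $R=h^2$ and

$$P_1=(Z_c-I)(I-ff^\top)+h_1^2ff^\top\succ0.$$

The matrix $P_2$ has eigenvalue $(\Theta^2-\Theta)h_t^2$ on $u_t$ for $t<n$, eigenvalue $1-1/\Theta$ on $u_n$, and eigenvalue 1 on the complement. The matrices (9) also have their spectra in $(0,1]$. Finally, $P_1'=(1-\zeta+h_1^2)ff^\top$. Thus $\|P'\|\le2$ in every block, and $M(Z_c,D_c)$ is stable by Lemma 3.

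The scalar summands in (5) are stable as well, so Lemma 2 gives an unweighted graph proving (b).

In the unprojected system, the summand $(0,0)$ contributes exactly one eigenvalue in the closed right half-plane, namely 1. The graph can therefore be chosen so that (1) also has exactly one eigenvalue there. Now the vector with $w=\mathbf 1$ in the first block, and all other variables zero, is an exact eigenvector of (1) with eigenvalue 1. This vector is synchronous and all other modes decay, which proves (c). ∎

The readouts (4) are $O(\epsilon^5)$ on each fixed network. For these oscillators, the first- and second-order coefficients of the critical eigenvalue studied in [6] therefore vanish, whatever $U$ is.

### D. Mismatches in the Frequencies of the Nodes

We now let node $i$ run at frequency $1+\epsilon\delta_i>0$, as in [3,6]. The transverse matrix derived in [6] is

$$M(Z,D)=\big((I+D)\otimes I\big)\big(I\otimes F-Z\otimes H\big). \tag{10}$$

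This model has no exactly synchronous solution in general, and our statements concern the matrix (10).

**Theorem 2.** *An algorithm turns a Turing machine and a rational $\theta\in(0,1/2)$ into rational matrices $F,H$, of a size depending on the input, and a rational $\rho>0$. The MSF is negative exactly for $\zeta>1$, and:*

*(a) If the machine halts, there are an unweighted graph and mismatches $|\epsilon\delta_i|\le\theta$ for which all eigenvalues of (10) have real part below $-\rho$, throughout the range $\theta\le\sigma\gamma_1\le1/\theta$.*

*(b) If it does not halt, then (10) has a real eigenvalue greater than 1 for every network with $\sigma\gamma_1\le1-\theta$ and all frequencies in $[\theta,1/\theta]$.*

We first state the result of [17] that we need. A *game* consists of questions $1,\dots,g$, answers $1,\dots,k$, a distribution $\mu$ on pairs of questions, and a list of losing tuples $(x,y,a,b)$ with $\mu(x,y)>0$. A *strategy* assigns to each question $x$ orthogonal projections $E_1^x,\dots,E_k^x$ summing to $I$, on a common nonzero finite-dimensional space. It loses with probability

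$$\sum_{\rm losing}\mu(x,y)\operatorname{tr}(E_a^xE_b^y),$$

where the trace is normalized.

**Cited theorem** ([17], Theorem 1.1 and Eq. (3)). *From a Turing machine one can compute a game with the following properties. If the machine does not halt, every strategy loses with probability at least $1/2$. If it halts, some strategy never loses, and its nonzero projections are products of commuting matrices $(I\pm A)/2$, with $A$ a symmetric signed permutation matrix.*

Answer sets of unequal size are padded here with answers that always lose.

**Proof of Theorem 2.** All implied constants below are computable from the game and $\theta$, and are independent of matrix sizes.

*Step 1: two inequalities.* Let $\pi_0,\dots,\pi_k$ be the Lagrange polynomials for the points $0,\dots,k$. For real symmetric $O_1,\dots,O_g$, consider the defects

$$\prod_{a=0}^k(O_x-aI),\qquad\pi_0(O_x)-\pi_0(O_1),\qquad\pi_a(O_x)\pi_b(O_y)\ \text{ for losing }(x,y,a,b).$$

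Put $Q=I-\pi_0(O_1)$. Suppose that the machine does not halt and that all defects have norm at most $2\omega$, with $\omega$ small.

The eigenvalues of $O_x$ then lie within $2^{k+1}\omega$ of $\{0,\dots,k\}$. Rounding them gives spectral projections $E_a^x=\pi_a(O_x)+O(\omega)$. Since $E_0^x=E_0^1+O(\omega)$, we can conjugate each family by an orthogonal matrix $I+O(\omega)$ so that all the $E_0^x$ coincide [20].

If their common kernel were nonzero, restriction to it would give a strategy. Since $\operatorname{tr}(E_a^xE_b^y)\le\|E_a^xE_b^y\|^2$, this strategy would lose with probability $O(\omega^2)$, which is impossible. Hence $E_0^1=I$ and $\|Q\|=O(\omega)$.

Fix a rational $\omega>0$ small enough for this argument to give $\|Q\|\le\theta/4$. This choice does not require knowing whether the machine halts. Define

$$P_1=Z-I+2Q,\qquad P_2=I-\omega^{-2}\sum_{\text{defects }J}J^\top J. \tag{11}$$

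If some defect has norm above $2\omega$, then $P_2$ has an eigenvalue below $-3$. We conclude:

**(N)** If the machine does not halt and $Z$ has an eigenvalue at most $1-\theta$, then for all symmetric $O_x$, one of $P_1,P_2$ has an eigenvalue at most $-\theta/2$.

*Step 2: storing a strategy.* Substitute $O_x=(\mathcal X_x+\mathcal X_x^\top)/2$, using the readouts of Lemma 1 in the matrices $T^lZT^{-l}$.

If the machine halts, build a core with $\gamma=\theta$ and $C_x=\sum_aaE_a^x$ from the perfect strategy. Its projections have absolute row and column sums at most 1. Hence $\|L_c\|\le2(2r+gk^2)$, however large the strategy is. A perfect strategy has $E_a^xE_b^y=0$ for losing tuples, so all defects vanish and $Q=\iota\iota^\top\succeq ff^\top$. With these values of $O_x$, Eq. (3) gives $P_1,P_2\succeq I$ for $Z=cZ_c$ and all $c\ge1$.

The readouts themselves change with $c$, because each $K_{ab}$ is multiplied by $c$. To compensate, note that

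$$\mathcal N=\tfrac14\Big(K_{01}K_{10}+\sum_{a\ge1}K_{a0}K_{0a}\Big)$$

equals $c^2I$ on $(cZ_c,D_c)$. Replace each $K_{ab}$ in the readouts by $\chi(\mathcal N)K_{ab}$, where the polynomial $\chi(z)$ approximates $z^{-1/2}$ on $[1,\theta^{-4}]$. A computable accuracy ensures

$$P_1,P_2\succeq\tfrac12I\quad\text{on }(cZ_c,D_c),\qquad1\le c\le\theta^{-2}. \tag{12}$$

Write $P_i=P_i^0+P_i'(Z,T)$, with $P_1^0=Z-I$ and $P_2^0=I$. Each $P_i'$ is a symmetric polynomial in $Z,T,T^{-1}$. It vanishes on scalars, and it is unchanged when $T$ is multiplied by a nonzero complex number. In particular, (12) also holds on the scalar summands of (5), scaled by $c$.

*Step 3: the oscillator.* In the eigenvalue equation for (10), the frequencies appear only through $\Sigma=sT$. For a small rational $\eta\in(0,1)$, let

$$\Omega=(I+\eta^2\Sigma)^{-1},\qquad\Phi=(\Sigma+\eta^2I)\Omega.$$

The matrices $\Phi$, $\Phi^{-1}$ and $\Omega Z\Omega$ are linear combinations of possibly empty products of factors $(\Sigma+\nu I)^{-1}A$, with $\nu=\eta^{\pm2}$ and $A\in\{I,Z\}$. Hence so is $P_i'(\Omega Z\Omega,\Phi)$.

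Realize each product by a chain of equations $T\dot y_j=-\nu y_j+Ay_{j-1}$, with $y_0=w$. Let $y_{\rm out}$ be the corresponding linear combination of the ends of the chains. Close the loop by

$$T\dot v=w,\qquad\eta T\dot w=-\eta v-P_i^0w-y_{\rm out}.$$

The direct sum for $i=1,2$ has the form (10) with rational $F,H$.

Zero is never an eigenvalue: at $s=0$ the equations give $w=0$, then $y_j=0$, then $v=0$. If $s\ne0$ and the matrices $\Sigma+\eta^{\pm2}I$ are invertible, then $s$ is an eigenvalue exactly when one of

$$\mathcal C_i(s)=\eta(\Sigma+\Sigma^{-1})+P_i^0+P_i'(\Omega Z\Omega,\Phi) \tag{13}$$

is singular. For identical oscillators, the eigenvalues other than $-\eta^{\pm2}$ are the roots of $\eta s^2+(\zeta-1)s+\eta$ and $\eta s^2+s+\eta$. Thus $\Psi(\zeta)<0$ exactly for $\zeta>1$.

*Step 4: proof of (b).* For real $s>0$, the matrices $\Omega Z\Omega$ and $\Phi$ are real symmetric. The last two terms of (13) are therefore (11), evaluated at some symmetric $O_x$.

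The spectrum of $T$ lies in $[\theta,1/\theta]$, so $\|T+T^{-1}\|\le2/\theta$. If $\eta<\theta^2/4$, statement (N) shows that some $\mathcal C_i(1)$ has a negative eigenvalue. Since $\mathcal C_i(s)\succ0$ for large $s$, this matrix is singular at some $s>1$.

*Step 5: proof of (a).* Put $\rho=\eta^2/4$, and let $s\ne0$ with $\operatorname{Re}s\ge-\rho$. Consider any summand of (5), with $Z$ multiplied by $c\in[1,\theta^{-2}]$. Then $\|Z\|=O(1)$, and $T$ is diagonal with entries $\tau\in[1/2,2]$.

By scale invariance, we may replace $\Phi$ in (13) by the diagonal matrix $\hat\Phi$ with entries

$$\frac{s\tau+\eta^2}{s+\eta^2}\cdot\frac{1+\eta^2s}{1+\eta^2s\tau}.$$

For all $\tau\in[1/2,2]$ we have $\operatorname{Re}(s\tau+\eta^2)\ge\eta^2/2$ and $\operatorname{Re}(1+\eta^2s\tau)\ge1/2$. It follows that $\hat\Phi$, $\hat\Phi^{-1}$ and $\Omega$ are bounded by absolute constants. So the sum of the last two terms of (13) has norm at most a computable $C\ge1$, independent of $\eta$.

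If $|s|\le\eta/(8C)$ or $|s|\ge8C/\eta$, the diagonal entries of $\eta(\Sigma+\Sigma^{-1})$ have modulus at least $4C-1>C$. Hence $\mathcal C_i(s)$ is invertible.

For the remaining $s$, we have $\hat\Phi=T+O(\eta)$ and $\Omega=I+O(\eta)$. Moreover,

$$\operatorname{Re}\big(s\tau+(s\tau)^{-1}\big)\ge-\tfrac12-32C^2.$$

By (12), the Hermitian part of $\mathcal C_i(s)$ is at least $(\frac12-O(\eta))I$. It is positive definite for a computably small $\eta$.

Every summand therefore has all its eigenvalues to the left of $-\rho$. Lemma 2, applied uniformly in $c$, provides the required graph. ∎

**Corollary 2.** *Given rational $F,H$ whose MSF is negative exactly for $\zeta>1$, it is undecidable whether some network with $\sigma\gamma_1\le1$ and frequencies in $[1/2,3/2]$ makes (10) stable.*

*Proof.* Take $\theta=1/4$ and append the uncoupled block

$$T\dot w=(\tfrac52I-Z)w-3y,\qquad\tfrac19T\dot y=w-(Z+I)y.$$

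Eliminating $y$ gives $\mathcal C(s)=\Sigma+Z-\frac52I+3(\Sigma/9+Z+I)^{-1}$, and

$$\mathcal C(0)=(Z-\tfrac12I)(Z-I)(Z+I)^{-1}.$$

The spectrum of $T$ lies in $[2/3,2]$. For $\operatorname{Re}s\ge0$, the resolvent identity gives $\|\mathcal C(s)-\Sigma-\mathcal C(0)\|\le\frac23|s|$. If $\mathcal C(0)\succ0$, then $|u^*(\Sigma+\mathcal C(0))u|>\frac23|s|$ for all unit vectors $u$. As in Lemma 3, the block is therefore stable exactly when $Z$ has no eigenvalue in $[1/2,1]$.

If the machine does not halt, this block and Theorem 2(b) exclude all $\sigma\gamma_1\le1$. If it halts, take the graph above at $\sigma\gamma_1=1/4$. By (3) and (5), it can be chosen so that all other eigenvalues of $Z$ exceed 1, and then it remains stable. ∎

## III. Conclusions

Can one compute from the node dynamics whether heterogeneity will help some network synchronize? For general oscillators with constant rational Jacobians one cannot, whether the mismatch is in a local parameter or in the frequency. In the first case we found all the possibilities: a semi-infinite stable range can be enlarged to any effectively open set of positive eigencouplings containing it, and to no other set.

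This is consistent with the criteria of [6,7], which give second-order information or one-sided conditions. It shows that extending the pairwise analysis of [6] to any computably bounded number of modes cannot produce a complete effective test. For identical oscillators, every value in the stable range is already attained by two nodes. With mismatches, the smallest network that exhibits the enhancement has no computable bound on its size.

Our results do not exclude complete criteria for particular families, such as Chua circuits. We have not estimated the smallest dimension $m$ for which Theorem 1 holds, and we leave open whether undecidability persists for coupling through a single variable.
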